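\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\dd}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{The sharp bandwidth threshold for kernel PCA on a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ points be drawn uniformly from a closed manifold of dimension $d\geq5$. We determine how small the time parameter $t$ can be if principal component analysis with the heat kernel is to recover the eigenspaces of the Laplace-Beltrami operator. There is a sharp threshold at $nt^{d/2}=b_d\log n$, where $b_d$ is given by a variational problem on $\R^d$ and does not depend on the manifold. Above the threshold the eigenspace error has order $(nt^{d/2})^{-1/2}$, and we compute its constant. Below it, polynomially many leading eigenvectors are asymptotically orthogonal to every fixed eigenfunction. Previous results required $nt^{d/2+1}\gtrsim\log n$. The Gaussian kernel has the same threshold. The proof replaces perturbation expansions by an exact recursion over dyadic times.
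\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\subsection{Motivation}

Kernel principal component analysis (PCA) \cite{SSM} represents data through the leading eigenvectors of a kernel matrix. For a fixed kernel, this matrix is a spectral approximation of an integral operator \cite{KG}. In manifold learning the bandwidth tends to zero, and the target is the Laplace-Beltrami operator \cite{CL}. Wahl \cite{W} joined the two settings by using the heat kernel at time $t$ as a reproducing kernel. The covariance operator is then the heat semigroup. This is a difficult instance of PCA, because the spectral gaps have order $t$ while the effective rank has order $t^{-d/2}$.

Stankewitz and Wahl \cite{SW} ask for which $n$, $t$ and $d$ the heat kernel matrix recovers the Laplace-Beltrami spectrum. For $d\geq5$, the weakest sufficient condition that we know of is
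\begin{equation}\label{eq:old}
nt^{d/2+1}\geq C\log n,
\end{equation}
see \cite[Theorem 3]{W} and \cite[Corollary 3.6]{SW}. This is the relative rank condition on which relative perturbation theory \cite{JW} rests.

Graph Laplacians converge under the weaker condition $nt^{d/2}/\log n\to\infty$ \cite{TGH}, but this does not answer the question. After rescaling, the kernel matrix differs from a graph Laplacian by a random potential, formed by the fluctuations of the degrees. The potential has size $t^{-1}(nt^{d/2})^{-1/2}$, which can exceed the spectral gaps by a power of $n$.

We show that \eqref{eq:old} can be weakened by a full power of $t$, and we find the exact point at which the method fails.

\subsection{Heat kernel PCA}

\begin{assumption}\label{ass}
$\M$ is a smooth, closed and connected Riemannian manifold of dimension $d\geq5$ and volume $1$. The points $X_1,\dots,X_n$ are independent and uniform on $\M$. As $n\to\infty$, we have $t=t_n\to0$ and $\rho:=nt^{d/2}\to\infty$.
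\end{assumption}

Let $H=-\Delta$ have eigenvalues $0=\mu_1<\mu_2\leq\cdots$ and orthonormal eigenfunctions $\phi_1=1,\phi_2,\dots$. Write $T_s=e^{-sH}$, and let $k_s$ be its kernel. The kernel matrix is $K_t=(n^{-1}k_t(X_i,X_l))_{i,l\leq n}$.

The operator $T_{t/2}$ maps $L^2(\M)$ unitarily onto the reproducing kernel Hilbert space (RKHS) of $k_t$. Under this identification, the covariance operator and the empirical covariance operator of \cite{W} become
\[
\Sigma=T_t,\qquad \hat\Sigma=T_{t/2}\,\nu\,T_{t/2},\qquad \nu=\frac1n\sum_{i=1}^n\delta_{X_i}.
\]
Here $A\nu A'$ denotes the kernel $\int A(x,z)A'(z,y)\,\nu(dz)$. Put $S_nf=n^{-1/2}(f(X_i))_{i\leq n}$ and $J=S_nT_{t/2}$. Then $\hat\Sigma=J^*J$ and $K_t=JJ^*$, so both have the same non-zero eigenvalues $\hat\lambda_1\geq\hat\lambda_2\geq\cdots$. The eigenvalues of $\Sigma$ are $\lambda_j=e^{-\mu_jt}$. Let $P_{\leq j}$ and $\hat P_{\leq j}$ be the projections onto the $j$ leading eigenvectors of $\Sigma$ and $\hat\Sigma$.

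\subsection{Two main results}

Let $\HH$ be the RKHS of the kernel $(4\pi)^{-d/2}e^{-|x-y|^2/4}$ on $\R^d$. Define
\begin{equation}\label{eq:bd}
\frac1{b_d}=\inf_{\|u\|_{\HH}=1}\ \sup_{\theta\geq0}\Big\{\theta-\int_{\R^d}\big(e^{\theta u(x)^2}-1\big)\,dx\Big\}.
\end{equation}
Lemma \ref{lem:bd} shows that $0<b_d<\infty$. Let $\zeta$ be the Riemann zeta function.

\begin{thm}\label{thm:above}
Suppose that Assumption \ref{ass} holds and that $nt^{d/2}\geq b\log n$ for some $b>b_d$. For each fixed $j$ with $\mu_{j+1}>\mu_j$,
\begin{equation}\label{eq:main1}
nt^{d/2}\,\|\hat P_{\leq j}-P_{\leq j}\|_{\HS}^2\xrightarrow{\ \PP\ }2j\,\frac{\zeta(d/2-1)}{(4\pi)^{d/2}}.
\end{equation}
For each fixed $j$, with no gap condition,
\begin{equation}\label{eq:main2}
\frac{\hat\lambda_1-\hat\lambda_j}{t}=\frac{1-e^{-\mu_jt}}{t}+O_{\PP}\Big(\frac1{t\sqrt n}+\frac1{nt^{d/2}}\Big).
\end{equation}
Finally,
\begin{equation}\label{eq:main3}
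nt^{d/2}(\hat\lambda_1-1)\xrightarrow{\ \PP\ }\frac{\zeta(d/2)}{(4\pi)^{d/2}}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:below}
Suppose that Assumption \ref{ass} holds and that $nt^{d/2}\leq b\log n$ for some $b<b_d$. There is $c>0$ such that, with $j_n=\lceil n^c\rceil$,
\[
\PP(\hat\lambda_{j_n}\geq1+c)\to1
\qquad\text{and}\qquad
\|\hat P_{\leq j_n}\phi_k\|\xrightarrow{\ \PP\ }0\quad\text{for every fixed }k.
\]
In particular, for fixed $j$, $\|\hat P_{\leq j}-P_{\leq j}\|_{\HS}^2$ tends in probability to its largest possible value $2j$.
\end{thm}

In applications the heat kernel is unknown. For a submanifold $\M$ of a Euclidean space, let $\tilde K_t$ be the kernel matrix of the Gaussian kernel $\tilde k_t(x,y)=(4\pi t)^{-d/2}e^{-\|x-y\|^2/4t}$. Let $\tilde\lambda_1\geq\tilde\lambda_2\geq\cdots$ be its eigenvalues and $\tilde P_{\leq j}$ its spectral projections. Put $\mathcal V=\frac12|\mathrm{II}|^2-\frac14|\operatorname{tr}\mathrm{II}|^2$, where $\mathrm{II}$ is the second fundamental form. Let $(\tilde\mu_j,\psi_j)$ be the eigenpairs of $H-\mathcal V$ in increasing order.

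\begin{corollary}\label{cor:gauss}
Under the assumptions of Theorem \ref{thm:above}, we have $(\tilde\lambda_1-\tilde\lambda_j)/t\to\tilde\mu_j-\tilde\mu_1$ and, if $\tilde\mu_{j+1}>\tilde\mu_j$,
\[
\Big\|\tilde P_{\leq j}-\sum_{k\leq j}S_n\psi_k\otimes S_n\psi_k\Big\|_{\HS}\to0
\]
in probability. Under the assumptions of Theorem \ref{thm:below}, $\|\tilde P_{\leq j_n}S_n\psi\|\to0$ in probability for every continuous $\psi$. The same statements hold for $K_t$, with $\mathcal V=0$.
\end{corollary}

Under \eqref{eq:old}, the eigenspace error was bounded by a multiple of
\[
\sqrt{\frac{\log n}{nt^{d/2}}}+\frac{\log n}{nt^{d/2+1}}
\]
in \cite{W} for the leading eigenspace, and in \cite{SW} for higher eigenspaces on the sphere. In \cite{W} it is conjectured that the kernel approach gives a stochastic error of order $n^{-1/2}t^{-d/4}$, with a better rate for eigenvalues. For heat kernel PCA, \eqref{eq:main1} and \eqref{eq:main2} give this all the way to the threshold.

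Formula \eqref{eq:main3} explains the role of \eqref{eq:old}. In the range of Theorem \ref{thm:above}, the uncentered quotient $(1-\hat\lambda_j)/t$ converges to $\mu_j$ if and only if $nt^{d/2+1}\to\infty$. When $nt^{d/2+1}\to0$, the leading eigenvalues move by much more than their gaps, but they move together.

Unlike the bounds in \cite{W,SW}, our results are asymptotic and concern a fixed index. We do not treat $b=b_d$ or $d\leq4$, and we do not have a closed form for $b_d$.

Kernel matrices are also known as Euclidean random matrices \cite{MPZ}. The outliers in Theorem \ref{thm:below} are geometric counterparts of those of Erd\H{o}s-R\'enyi graphs of logarithmic degree \cite{ADK,TY}. Degree fluctuations also act as a potential in one-dimensional band graphs \cite{Band}. Weak random potentials that require a large spectral shift have been studied on the flat four-dimensional torus by perturbative expansions \cite{GR,DS}.

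\subsection{Proof map}

The arguments in \cite{W,SW} expand in $\hat\Sigma-\Sigma$. We split the resolvent of $\Sigma$ over the times $s_\ell=2^\ell t$ and eliminate one piece at a time. This gives an exact recursion for an effective perturbation $\tau_\ell$ (Section \ref{sec:rec}). Three facts make it tractable.
\begin{enumerate}
\item On the first scales $\tau_\ell$ is not small. A local entropy bound and \eqref{eq:bd} show that the recursion is nevertheless stable (Section \ref{sec:small}).
\item The dependence of $\tau_\ell$ on the sample is given by an exact identity. As a result, its fluctuations decay like $2^{\ell(1-d/4)}$.
\item The mean of $\tau_\ell$ contains a potential that doubles at each step. A shift of the spectral parameter removes it only if it is constant on $\M$ up to $o(t)$. We prove this without computing it, by running the recursion simultaneously on $\M$ and on a flat torus (Sections \ref{sec:pairs} and \ref{sec:large}).
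\end{enumerate}

Several ideas are borrowed. Elimination scale by scale is the renormalization group method, as used for spectral problems in \cite{BFS} and for stochastic equations in \cite{Ku}. Tuning an unstable parameter by continuity goes back to \cite{BS}. Treating means by symmetry and fluctuations by concentration is the strategy of \cite{LOTT}. We also use the conjugation argument of \cite{CT} and the Lipschitz extension argument of \cite{Co}. Variational descriptions of extreme eigenvalues are classical for random potentials \cite{Ko}.

\paragraph{Further notation.} We identify integral operators with their kernels and write $\dd$ for the Riemannian distance. Constants $c,C$ depend only on $\M$ and $b$ unless stated otherwise. All estimates are meant for $n$ large enough. Sections \ref{sec:multi} and \ref{sec:stoch} use the assumptions of Theorem \ref{thm:above}.

\section{A multiscale form of heat kernel PCA}\label{sec:multi}
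\subsection{The recursion}\label{sec:rec}

Let $s_\ell=2^\ell t$ for $0\leq\ell\leq L$, where $s_L\in(1/2,1]$. Put $h_{i\ell}=(s_\ell-s_i)/2$ and
\[
Q_\ell=T_{h_{0\ell}},\qquad \Pi_\ell=2^{-\ell}\sum_{2^\ell\leq l<2^{\ell+1}}e^{-lt}\,T_{lt-s_\ell}.
\]
For $\ell=L$ the sum runs over all $l\geq2^L$. With $G_\ell=\sum_{i<\ell}s_iQ_i\Pi_iQ_i$, the geometric series gives
\[
G:=G_{L+1}=t(e^t-\Sigma)^{-1}.
\]
Given a number $m$ with $|m|\leq\rho^{-1/2}$, set $\tau_0=(1+m)\hat\Sigma-\Sigma$, $V=\tau_0/t$ and $W_0=I$. As long as the inverses exist, define
\begin{equation}\label{eq:rec}
\begin{aligned}
B_\ell&=(I-\Pi_\ell\tau_\ell)^{-1},& F_\ell&=\tau_\ell B_\ell,\\
\tau_{\ell+1}&=2T_{s_\ell/2}F_\ell T_{s_\ell/2},& W_{\ell+1}&=W_\ell B_\ell T_{s_\ell/2},
\end{aligned}
\end{equation}
and $R_\ell=\sum_{i<\ell}s_iW_iB_i\Pi_iW_i^*$. The operators $\tau_\ell$, $F_\ell$, $B_\ell\Pi_\ell$ and $R_\ell$ are self-adjoint. With $N_\ell=F_\ell-\tau_\ell=\tau_\ell B_\ell\Pi_\ell\tau_\ell$, iteration gives
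\begin{align}
\tau_\ell&=2^\ell Q_\ell\tau_0Q_\ell+\sum_{i<\ell}2^{\ell-i}T_{h_{i\ell}}N_iT_{h_{i\ell}},\label{eq:tau}\\
W_\ell&=Q_\ell+\sum_{i<\ell}W_i(B_i-I)T_{h_{i\ell}},\qquad B_i-I=\Pi_iF_i=B_i\Pi_i\tau_i.\label{eq:W}
\end{align}

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(a)] If $I-G_iV$ is invertible for all $i\leq\ell+1$, then $B_0,\dots,B_\ell$ exist, and
\[
F_\ell=s_\ell Q_\ell V(I-G_{\ell+1}V)^{-1}Q_\ell,\qquad R_{\ell+1}=(I-G_{\ell+1}V)^{-1}G_{\ell+1}.
\]
\item[(b)] If $B_0,\dots,B_L$ exist, then $R:=R_{L+1}=t(e^t-(1+m)\hat\Sigma)^{-1}$.
\item[(c)] Let primes refer to a second sample, with the same $m$, and put $U_\ell=T_{t/2}W_\ell B_\ell$. Whenever both recursions are defined,
\begin{equation}\label{eq:two}
F_\ell-F_\ell'=2^\ell(1+m)\,U_\ell^*(\nu-\nu')U_\ell'.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that
\[
\tau_\ell=s_\ell Q_\ell VW_\ell,\quad (I-G_\ell V)W_\ell=Q_\ell,\quad W_\ell=Q_\ell+R_\ell VQ_\ell,\quad (I-G_\ell V)R_\ell=G_\ell.
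\]
This is clear for $\ell=0$. If it holds for $\ell$ and $B_\ell$ exists, then
\begin{align*}
(I-G_{\ell+1}V)W_\ell B_\ell&=Q_\ell(I-\Pi_\ell\tau_\ell)B_\ell=Q_\ell,\\
R_{\ell+1}VQ_\ell&=W_\ell-Q_\ell+W_\ell B_\ell\Pi_\ell\tau_\ell=W_\ell B_\ell-Q_\ell,\\
(I-G_{\ell+1}V)R_{\ell+1}&=G_\ell+s_\ell Q_\ell\Pi_\ell(W_\ell^*-Q_\ell VR_\ell)=G_{\ell+1}.
\end{align*}
Since $Q_{\ell+1}=Q_\ell T_{s_\ell/2}$, the claim follows. The last line with $\ell=L$ reads $(G^{-1}-V)R=I$, which is (b).

For (a), put $A=s_\ell\Pi_\ell Q_\ell V(I-G_\ell V)^{-1}$. Then $I-G_{\ell+1}V=(I-Q_\ell A)(I-G_\ell V)$. So $I-Q_\ell A$ is invertible, and hence so is $I-AQ_\ell=I-\Pi_\ell\tau_\ell$. The formulas in (a) follow from the display. For (c), iterate $F_\ell-F_\ell'=B_\ell^*(\tau_\ell-\tau_\ell')B_\ell'$.
\end{proof}

\subsection{Comparison with the flat torus}\label{sec:pairs}

Around each base point $o\in\M$ there are coordinates in $\Omega=\{|x|<r_0\}$ in which the volume is Lebesgue measure and the metric is Euclidean up to $O(|x|^2)$. Here $r_0<1/4$ and all bounds are uniform in $o$ (Appendix \ref{app:kernel}). Regard $\Omega$ also as a subset of $\T=\R^d/\mathbb Z^d$, and extend this identification to a measure-preserving Borel bijection of $\M$ and $\T$.

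The sample is then also a uniform sample on $\T$. Every operator above becomes a \emph{pair} $A=(A^\M,A^\T)$, and operations on pairs are componentwise. Let $|x|$ be the distance from $x$ to $o$ in $\T$, which is comparable to the distance in $\M$. On each space put
\[
w_s(x,y)=s^{-d/2}\Big(1+\frac{\dd(x,y)}{\sqrt s}\Big)^{-d-3},\qquad \tilde w_s=\Big(1+\frac{\dd^2}s\Big)w_s,
\]
and let $\omega_s(x,y)=s+|x|^2+|y|^2$. Let $\varepsilon\in(0,1]$ be a parameter. The \emph{entries} of $A$ at scale $s$ are
\[
\frac{A^\M(x,y)}{w^\M_s(x,y)},\qquad \frac{A^\T(x,y)}{w^\T_s(x,y)},\qquad
\varepsilon\,\frac{A^\M(x,y)-A^\T(x,y)}{\omega_s(x,y)\,w^\T_s(x,y)},
\]
the third kind only for $x,y\in\Omega$. Let $|A|_s$ be the supremum of the absolute values of the entries of the first two kinds, and let $\|A\|_s$ be the supremum over all three. Thus $|A|_s\leq\|A\|_s\leq C|A|_s/s$. We also use $|\cdot|_s$ for a single component; it dominates the operator norm up to a constant. For random pairs, $|A|_{s,p}$ and $\|A\|_{s,p}$ are the corresponding suprema of the $L^p(\PP)$ norms of the entries. A subscript $\ell$ stands for $s_\ell$.

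The next three lemmas are proved in Appendix \ref{app:kernel}. The constants $C$ do not depend on $\varepsilon$ or $o$.

\begin{lemma}\label{lem:prod}
Let $0<\sigma\leq s\leq1$.
\begin{enumerate}
\item[(a)] We have $\|T_s\|_s\leq C$, $|AA'|_s\leq C|A|_\sigma|A'|_s$ and
\[
\|AA'\|_s\leq C\big(\|A\|_\sigma|A'|_s+|A|_\sigma\|A'\|_s\big).
\]
The same holds for $A'A$, and for random pairs with H\"older exponents.
\item[(b)] For fixed $z$, the entries at $(x,y)$ of the pair $A(z,x)A'(z,y)$ are bounded by $C\|A\|_s\|A'\|_s\,g_{xy}(z)$, where $g_{xy}$ is the sum of $\tilde w_s(x,\cdot)+\tilde w_s(y,\cdot)$ over both spaces. For entries of the first two kinds, only the component concerned and its norm $|\cdot|_s$ enter.
\item[(c)] Let $\varepsilon=1$ and $B=(I-A)^{-1}$. Then $\|B-I\|_s$ is bounded in terms of $\|A\|_s$ and $|B-I|_s$.
\end{enumerate}
\end{lemma}

In particular, multiplication by $T_\sigma$ with $0\leq\sigma\leq s_\ell$, or by $\Pi_i$ with $i\leq\ell$, is bounded in all these norms at scale $s_\ell$. For $\Pi_L$ one also uses that $k_s\leq C$ for $s\geq1/2$.

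\begin{lemma}\label{lem:mom}
For a random pair $A$, $s\leq1$ and $p\geq2$,
\[
\big\|\,\|T_{s/2}AT_{s/2}\|_s\big\|_{L^p}\leq Cs^{-d/p}\|A\|_{s,p},\qquad
\big\|\,\|A^\M\|_{\op}\big\|_{L^p}\leq Cs^{-d/p}|A|_{s,p}.
\]
\end{lemma}

Call a deterministic pair \emph{intrinsic} if its components are symmetric and independent of $o$, and $A^\T$ is translation invariant.

\begin{lemma}\label{lem:mean}
Let $\sigma\leq s\leq1$ and $h\in[s/4,s/2]$. Let $A$ be intrinsic, with $A^\T1=0$ and $\|A\|_\sigma\leq1$ for every $o$. Then
\[
\|T_hAT_h\|_s\leq\frac C\varepsilon\frac\sigma s,\qquad
\|AT_h\|_s\leq\frac C\varepsilon\sqrt{\frac\sigma s},\qquad
|AT_h|_s\leq\frac C\varepsilon\frac\sigma s.
\]
\end{lemma}

\section{The stochastic error}\label{sec:stoch}
\subsection{Small scales}\label{sec:small}

Fix $a$ and $\delta\in(0,1/2)$ with $1/b<a<(1-2\delta)^2/b_d$. Let $r\geq2$. Call a point $x$ of $\M$ or $\T$ \emph{bad} if some function $\varphi$, supported in $B(x,r\sqrt t)$ and with Lipschitz constant at most $r/\sqrt t$, satisfies
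\[
\int\varphi\,d\nu-\int(e^\varphi-1)>at^{d/2}.
\]
Let $\G^\M$ and $\G^\T$ be the events that the respective space has no bad point, and let $\G=\G^\M\cap\G^\T$. As an event for the sample on $\M$, $\G$ depends on $o$. Let $X^{(i)}$ be the sample $X$ with $X_i$ replaced by an independent copy $X_i'$.

\begin{lemma}\label{lem:G}
For fixed $r$ and uniformly in $o$, we have $\PP(\G)\to1$ and
\[
\PP\big(\one_\G(X)\neq\one_\G(X^{(i)})\mid X_i,X_i'\big)\leq1/n.
\]
\end{lemma}

\begin{proof}
Choose $a'\in(1/b,a)$ and fix a point $z$. The test functions of all $x\in B(z,r\sqrt t)$ are supported in $B(z,2r\sqrt t)$, bounded by $r^2$, and equicontinuous at scale $\sqrt t$. So there are at most $C_r$ functions $\bar\varphi$, supported in this ball and bounded by $r^2+1$, such that each $\varphi$ has a majorant $\bar\varphi$ with $\int(e^{\bar\varphi}-e^\varphi)\leq(a-a')t^{d/2}/2$.

Suppose that $B(z,r\sqrt t)$ contains a bad point for some position of $X_i$. Since $\rho\to\infty$, some $\bar\varphi$ then satisfies
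\[
\sum_{l\neq i}\bar\varphi(X_l)-(n-1)\int(e^{\bar\varphi}-1)\geq a'\rho.
\]
The exponential of the left side has mean at most $1$. Hence the probability is at most $C_re^{-a'\rho}\leq C_rn^{-a'b}=o(1/n)$.

Each space is covered by at most $n$ such balls, which gives the first claim. If $\one_\G(X)\neq\one_\G(X^{(i)})$, then one of the two samples has a bad point within distance $r\sqrt t$ of $X_i$ or $X_i'$. This gives the second.
\end{proof}

It is essential that the constant in the next lemma does not depend on $\ell_0$.

\begin{lemma}\label{lem:small}
There is a constant $C_0$ with the following property. For each $\ell_0\geq1$ there are $r$ and $\varepsilon$ such that, on $\G$ and for all $|m|\leq\rho^{-1/2}$, the operators $B_\ell$ with $\ell<\ell_0$ exist, $R_{\ell_0}\geq0$, and
\[
\max(\|\tau_\ell\|_\ell,\|F_\ell\|_\ell)\leq C_02^{-\ell/4},\qquad\ell<\ell_0.
\]
For a single component and the norm $|\cdot|_\ell$, this holds on $\G^\M$, respectively $\G^\T$.
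\end{lemma}

\begin{proof}
Until Step 3 we work on one space. The test function $(2-\dd(x,\cdot)/\sqrt t)_+$ gives
\begin{equation}\label{eq:count}
\nu(B(x,\sqrt t))\leq Ct^{d/2}\qquad\text{for all }x.
\end{equation}
By \eqref{eq:heat1}, therefore, $|\tau_0(x,y)|\leq C_qt^{-d/2}(1+\dd(x,y)/\sqrt t)^{-q}$ for every $q$. In particular the function
\[
\alpha(x)=\int|\tau_0(x,y)|\,\big(1+\dd(x,y)/\sqrt t\big)^{d+3}\,dy
\]
is bounded by $C$.

\emph{Step 1.} We show that, for $r$ large,
\begin{align}
\tau_0&\leq(1-2\delta)(I-\Sigma)+\delta2^{-\ell_0},\label{eq:form}\\
\sup_x\int w_\sigma(x,z)\alpha(z)\,dz&\leq C(\sigma/t)^{-d/4},\qquad t/2\leq\sigma\leq s_{\ell_0}.\label{eq:alpha}
\end{align}
Consider any sequence of samples without bad points, with $r\to\infty$ and $n\to\infty$, and any sequence of centers. Rescale lengths by $t^{-1/2}$ around the centers and masses by $t^{-d/2}$. By \eqref{eq:count}, along a subsequence $\nu$ converges vaguely to a measure $\nu_\infty$ on $\R^d$. It satisfies
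\begin{equation}\label{eq:entropy}
\int\varphi\,d(\nu_\infty-1)\leq a+\int\Psi(\varphi),\qquad\Psi(x)=e^x-1-x,
\end{equation}
for all compactly supported Lipschitz $\varphi$. Here $1$ denotes Lebesgue measure. The rescaled kernel of $\tau_0$ converges locally uniformly to that of $e^{\Delta/2}(\nu_\infty-1)e^{\Delta/2}$.

If $\|\varphi\|_\infty\leq1$ and $\|\varphi\|_2\leq1$, then the right side of \eqref{eq:entropy} is at most $a+1$. Hence $\int w_s(0,\cdot)\,d|\nu_\infty-1|\leq Cs^{-d/4}$ for $s\geq1/2$. The limit of $\alpha(z)$ is at most $C\int w_1(z,\cdot)\,d|\nu_\infty-1|$. By dominated convergence, \eqref{eq:alpha} holds in every such limit. It therefore holds for large $r$ and $n$, with twice the constant.

Suppose that \eqref{eq:form} fails along such a sequence, and put $A=\tau_0+(1-2\delta)\Sigma$. Take functions $\chi_i$ supported in balls of radius $r_1\sqrt t$, with $\sum\chi_i^2=1$ and $\sum(\chi_i(x)-\chi_i(y))^2\leq C\dd(x,y)^2/(r_1^2t)$. Schur's test gives $\|A-\sum\chi_iA\chi_i\|_{\op}\leq C/r_1^2$. So for a large fixed $r_1$, the compression of $A$ to one of these balls has an eigenvalue above $1-2\delta+\delta2^{-\ell_0-1}$.

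Center at this ball and pass to the limit. Since $e^{\Delta/2}:L^2(\R^d)\to\HH$ is unitary, we obtain $u$ with $\|u\|_\HH=1$ and
\[
\int u^2\,d(\nu_\infty-1)\geq(1-2\delta)(1-\|u\|_2^2).
\]
By approximation, \eqref{eq:entropy} applies to $\varphi=(1-2\delta)\theta u^2$. Moreover $\Psi(cx)\leq c^2\Psi(x)$ for $x\geq0$ and $0\leq c\leq1$. Thus, for all $\theta\geq0$,
\[
a\geq(1-2\delta)^2\Big(\theta(1-\|u\|_2^2)-\int\Psi(\theta u^2)\Big)=(1-2\delta)^2\Big(\theta-\int(e^{\theta u^2}-1)\Big).
\]
This contradicts \eqref{eq:bd} and the choice of $a$.

\emph{Step 2.} Fix $\ell<\ell_0$ and let $\Theta f=(e^{-lt/2}T_{(l-1)t/2}f)_{1\leq l<2^{\ell+1}}$. Then $\Theta^*\Theta=G_{\ell+1}/t$, $\|\Theta\|_{\op}^2\leq2^{\ell_0}$ and $\Theta(I-\Sigma)\Theta^*\leq I$. So \eqref{eq:form} gives $\Theta\tau_0\Theta^*\leq1-\delta$. Hence Lemma \ref{lem:alg}(a) applies, and
\[
R_{\ell+1}=t\Theta^*(I-\Theta\tau_0\Theta^*)^{-1}\Theta\geq0.
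\]
Write $\tau_0=\alpha^{1/2}Z\alpha^{1/2}$ and $Y=\Theta\alpha^{1/2}$. Then
\begin{equation}\label{eq:F}
F_\ell=2^\ell Q_\ell\alpha^{1/2}Z'\alpha^{1/2}Q_\ell,\qquad Z'=Z+ZY^*(I-YZY^*)^{-1}YZ.
\end{equation}

Replace the kernels of $Y$ and $Z$ by their absolute values multiplied by $(1+\dd/\sqrt{s_\ell})^{d+3}$. We claim that the resulting operators have norm at most $C$. For $Z$ this is Schur's test. For $Y$, the Cauchy-Schwarz inequality and \eqref{eq:alpha} give $\|w_\sigma\alpha^{1/2}\|_{\op}^2\leq C(\sigma/t)^{-d/4}$. So the squared norm is at most $C\sum_ll^{-d/4}$, which is finite because $d\geq5$.

Fix $x$, and let $\varpi=(1+\eta\,\dd(x,\cdot)/\sqrt{s_\ell})^{d+3}$ with $0<\eta\leq1$. By convexity,
\[
|\varpi(z)/\varpi(z')-1|\leq\eta\,\big(1+\dd(z,z')/\sqrt{s_\ell}\big)^{d+3}.
\]
Thus conjugation by $\varpi$ changes $Y$, $Y^*$ and $Z$ by at most $C\eta$ in norm. For $\eta=c\delta$, the conjugate of $(I-YZY^*)^{-1}$ has norm at most $2/\delta$, and so $\|\varpi Z'\varpi^{-1}\|_{\op}\leq C$. For $\ell\geq1$, \eqref{eq:F}, \eqref{eq:heat1} and \eqref{eq:alpha} yield
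\begin{align*}
|F_\ell(y,x)|&\leq C2^\ell\,\|\varpi^{-1}\alpha^{1/2}Q_\ell(\cdot,y)\|_2\,\|\varpi\alpha^{1/2}Q_\ell(\cdot,x)\|_2\\
&\leq C2^\ell\varpi(y)^{-1}s_\ell^{-d/2}2^{-\ell d/4}\leq C2^{-\ell/4}w_{s_\ell}(x,y).
\end{align*}
For $\ell=0$, use $F_0=\tau_0+e^{-t}\tau_0(I-YZY^*)^{-1}\tau_0$ and the pointwise bound on $\tau_0$ in the same way. Finally, $|\tau_{\ell+1}|_{\ell+1}\leq C|F_\ell|_\ell$. This proves the bounds for single components.

\emph{Step 3.} Take $\varepsilon=1$ first. Lemma \ref{lem:prod}(b) and \eqref{eq:count} give $\|\tau_0\|_0\leq C$ on $\G$. By Step 2, Lemma \ref{lem:prod}(a),(c) and induction, $\|\tau_\ell\|_\ell$ and $\|F_\ell\|_\ell$ are bounded in terms of $\ell_0$ for $\ell<\ell_0$. The entries of the third kind are proportional to $\varepsilon$, so a small $\varepsilon$ gives the claim.
\end{proof}

\subsection{Large scales}\label{sec:large}

Fix $c_0\in(0,1)$ so small that a bound $2c_0$ on $\tau_\ell$, in either $|\cdot|_\ell$ or $\|\cdot\|_\ell$, makes the Neumann series for $B_\ell-I$ converge with norm at most $1$, and implies $\|\Pi_\ell\|_{\op}\|\tau_\ell\|_{\op}\leq1/2$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,c_0]$ and to $0$ on $[2c_0,\infty)$. For $\ell\geq\ell_0$ we modify \eqref{eq:rec}, separately in each component, by setting
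\[
F_\ell=\tau_\ell+N_\ell,\qquad N_\ell=\chi(|\tau_\ell|_\ell)\,\tau_\ell B_\ell\Pi_\ell\tau_\ell.
\]
We call the cut-off \emph{inactive} if $\chi=1$. Now $\tau_\ell$ and $F_\ell$ are defined on $\G$ for all $\ell\leq L$ and depend continuously on $m$. By \eqref{eq:tau}, their entries are bounded by $C/t\leq n$.

Write $\E_o=\E(\,\cdot\mid\G)$ for the base point $o$, and fix one base point $o_*$. Let $\bar F_\ell^\M=\E_{o_*}F_\ell^\M$, and let $\bar F_\ell^\T$ be the average of $\E_{o_*}F_\ell^\T$ over all translations. Put
\begin{gather*}
\bar\tau_0=m\Sigma,\qquad\bar\tau_{\ell+1}=2T_{s_\ell/2}\bar F_\ell T_{s_\ell/2},\qquad\bar N_\ell=\bar F_\ell-\bar\tau_\ell,\\
m_\ell=\bar\tau_\ell^\T1,\qquad\kappa_\ell=\bar N_\ell^\T1,\qquad D_\ell=\bar\tau_\ell-m_\ell T_{s_\ell}.
\end{gather*}
These pairs are intrinsic, $m_\ell$ and $\kappa_\ell$ are numbers, and $D_\ell^\T1=0$. By construction,
\begin{equation}\label{eq:mD}
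m_\ell=2^\ell\Big(m+\sum_{i<\ell}2^{-i}\kappa_i\Big),\qquad
D_\ell=\sum_{i<\ell}2^{\ell-i}T_{h_{i\ell}}(\bar N_i-\kappa_iT_{s_i})T_{h_{i\ell}}.
\end{equation}
For constants $C_1,C_2,C_3$ chosen below, set
\begin{gather*}
v_\ell=\rho^{-1/2}2^{-\ell/4},\qquad\beta_\ell=\rho^{-1}2^{-\ell/4}+\rho^{-2},\qquad\gamma=C_3/\rho,\\
\EE_\ell=\G\cap\big\{\|\tau_i-\bar\tau_i\|_i\leq C_12^{-i/4}\text{ for }\ell_0\leq i\leq\ell\big\}.
\end{gather*}
Since $L\leq C\log n\leq C\rho$ and $2^{-\ell}\geq t$, we have, uniformly in $\ell$,
\begin{equation}\label{eq:sizes}
\sum_{\ell\leq L}\beta_\ell\leq\frac C\rho,\qquad\frac1{nt}\leq\frac{t^{3/2}}\rho=o\big(\min(v_\ell,\beta_\ell)\big).
\end{equation}

Let $[\kappa_i]$ be $\kappa_i$ truncated to $[-C_2\beta_i,C_2\beta_i]$. The function $m\mapsto-\sum_{i<L}2^{-i}[\kappa_i]$ is continuous and maps $[-\rho^{-1/2},\rho^{-1/2}]$ into itself. From now on, $m$ is a fixed point of this function.

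\begin{proposition}\label{prop:ind}
The constants can be chosen so that the following holds for all $\ell\leq L$ and all $o$.
\begin{enumerate}
\item[(i)] $|m_\ell|\leq2C_2\beta_\ell$ and $\|D_\ell\|_\ell\leq\gamma$.
\item[(ii)] $\PP(\G\setminus\EE_\ell)\leq\ell n^{-10}$.
\item[(iii)] On $\EE_\ell$ the cut-offs up to $\ell$ are inactive, and $\|B_\ell-I\|_\ell+\|W_\ell B_\ell-Q_\ell\|_\ell\leq C$.
\item[(iv)] For $A\in\{\tau_\ell,F_\ell\}$ and $2\leq p\leq10\log n$,
\[
|\E_oA-\bar A|_\ell\leq C2^\ell/n,\qquad\|(A-\bar A)\one_{\EE_\ell}\|_{\ell,p}\leq C\sqrt p\,v_\ell.
\]
\item[(v)] $|\kappa_\ell|+\|\bar N_\ell-D_\ell\Pi_\ell D_\ell\|_\ell\leq C_2\beta_\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants $C$ in this proof depend only on $\M$ and $b$. We choose $C_1$ and $C_2$ larger than certain of these. Next we choose $\ell_0\geq1$ with $\sum_{i\geq\ell_0}C_12^{-i/4}\leq c_0/2$, then $r$ and $\varepsilon$ from Lemma \ref{lem:small}, and finally $C_3$. Constants $C'$ may depend on all these choices except $C_3$. Assume the claims for all smaller indices and all base points.

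(i) By (v), $[\kappa_i]=\kappa_i$ for $i<\ell$. So \eqref{eq:mD} and the choice of $m$ give $m_\ell=-\sum_{\ell\leq i<L}2^{\ell-i}[\kappa_i]$, which proves the first bound.

For $i<\ell$, write $\bar N_i-\kappa_iT_{s_i}=A_i+D_i\Pi_iD_i$. The pair $A_i$ is intrinsic, $A_i^\T1=0$, and $\|A_i\|_i\leq CC_2\beta_i$. With $h=h_{i\ell}$, Lemmas \ref{lem:mean} and \ref{lem:prod}(a) give
\begin{align*}
\|T_hA_iT_h\|_\ell&\leq C'2^{i-\ell}\beta_i,\\
\|T_hD_i\Pi_iD_iT_h\|_\ell&\leq C\|D_iT_h\|_\ell\,|D_iT_h|_\ell\leq C'\gamma^22^{3(i-\ell)/2}.
\end{align*}
By \eqref{eq:mD} and \eqref{eq:sizes}, $\|D_\ell\|_\ell\leq C'/\rho+C'\gamma^2$. This is at most $\gamma$ for $C_3=2C'$. Lemma \ref{lem:mean} also gives
\begin{equation}\label{eq:meansum}
\sum_{i<\ell}\|\bar\tau_iT_{h_{i\ell}}\|_\ell\leq\sum_{i<\ell}\big(C|m_i|+C'\gamma2^{(i-\ell)/2}\big)=O(1/\rho).
\end{equation}

(ii) This is trivial for $\ell<\ell_0$. Otherwise take $p=10\log n$, so that $t^{-d/p}\leq C$ and $p\leq C\rho$. By Lemma \ref{lem:mom} and (iv) for $F_{\ell-1}$, the variable $\|\tau_\ell-\bar\tau_\ell\|_\ell\one_{\EE_{\ell-1}}$ has $L^p$ norm at most $C2^{-\ell/4}$. For $C_1\geq eC$, Markov's inequality gives $\PP(\EE_{\ell-1}\setminus\EE_\ell)\leq e^{-p}=n^{-10}$.

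(iii) For $\ell_0\leq i\leq\ell$ we have $\|\tau_i\|_i\leq c_0/2+o(1)$ on $\EE_\ell$. So the cut-offs are inactive and $\|B_i-I\|_i\leq1$. For $i<\ell_0$, Lemma \ref{lem:small} gives $\|B_i-I\|_i\leq C2^{-i/4}$. Hence, for $i<\ell$,
\[
\|(B_i-I)T_{h_{i\ell}}\|_\ell\leq\epsilon_i+C\|\bar\tau_iT_{h_{i\ell}}\|_\ell,
\]
where $\epsilon_i=C2^{-i/4}$ for $i<\ell_0$ and $\epsilon_i=CC_12^{-i/4}$ otherwise. By the choice of $\ell_0$, $\sum\epsilon_i\leq C$. Put $x_\ell=1+\max_{i\leq\ell}\|W_i-Q_i\|_i$. Then \eqref{eq:W} and \eqref{eq:meansum} give
\[
x_\ell\leq1+C\sum_{i<\ell}\epsilon_ix_i+\tfrac12x_\ell,
\]
and the same holds for smaller indices. Gronwall's inequality yields $x_\ell\leq C$, and (iii) follows. In particular, $\|U_\ell\|_\ell\leq\Lambda$ on $\EE_\ell$, where $\Lambda$ depends only on $\M$ and $b$.

(iv) Let $f$ be an entry of $F_\ell$ at $(x,y)$. By \eqref{eq:two} and Lemma \ref{lem:prod}(b), $f$ satisfies the hypothesis of Lemma \ref{lem:conc} on $\EE_\ell$ with $g=C\Lambda^22^\ell g_{xy}$. We have
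\[
\|g\|_1\leq C2^\ell,\qquad\frac{\|g\|_2}{\sqrt n}\leq C\frac{2^{\ell(1-d/4)}}{\sqrt\rho},\qquad\frac{\|g\|_\infty}n\leq C\frac{2^{\ell(1-d/2)}}\rho.
\]
That lemma, (ii), \eqref{eq:sizes} and $p\leq C\rho$ give
\begin{equation}\label{eq:fluct}
\|(F_\ell-\E_oF_\ell)\one_{\EE_\ell}\|_{\ell,p}\leq C\sqrt p\,v_\ell.
\end{equation}

Now let $f$ be an entry of the single component $F_\ell^\M$. Apply Lemma \ref{lem:conc} again, on the set of all samples in $\G^\M$ for which the cut-offs of this component up to $\ell$ are inactive and $|U_\ell^\M|_\ell\leq\Lambda$. This set contains $\EE_\ell$ for every $o$. Neither the set nor $g$, which now involves only $\M$, depends on $o$. Hence all the numbers $\E_of$ lie within $C2^\ell/n$ of one number $\langle f\rangle$.

The same argument applies on $\T$. There the set is translation invariant, so $\langle f\rangle$ is unchanged when $x$ and $y$ are translated together. We conclude that $|\E_oF_\ell-\bar F_\ell|_\ell\leq C2^\ell/n$. Therefore $\|\E_oF_\ell-\bar F_\ell\|_\ell\leq C/(nt)$, and \eqref{eq:fluct} and \eqref{eq:sizes} prove (iv) for $F_\ell$.

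The bounds for $\tau_\ell$ follow from those for $F_{\ell-1}$ if $\ell\geq1$. For $\tau_0$, apply Lemma \ref{lem:conc} on the set of all samples, and use $\E\tau_0=m\Sigma$.

(v) Put $\xi=\tau_\ell-D_\ell$ and $y=v_\ell+|m_\ell|$. By (iv), $\|\xi\one_{\EE_\ell}\|_{\ell,2}\leq Cy$. On $\EE_\ell$, dropping the index,
\[
N-D\Pi D=\xi B\Pi\tau+DB\Pi\xi+DB\Pi\tau\Pi D.
\]
By (i) and (iii),
\[
\|(N_\ell-D_\ell\Pi_\ell D_\ell)\one_{\EE_\ell}\|_{\ell,1}\leq C(y^2+\gamma y+\gamma^3)\leq C\beta_\ell+o(\beta_\ell).
\]
The event $\G\setminus\EE_\ell$ contributes at most $Cn^{-8}=o(\beta_\ell)$ to the mean. By (iv), $\|\E_oN_\ell-\bar N_\ell\|_\ell\leq C/(nt)=o(\beta_\ell)$. Finally, $\kappa_\ell=(\bar N_\ell-D_\ell\Pi_\ell D_\ell)^\T1$. So (v) holds once $C_2$ exceeds a constant $C$. All the $o$-terms were uniform in $\ell$ and $o$, so the induction closes.
\end{proof}

\subsection{A resolvent expansion}

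All constants are now fixed, and we use only the component on $\M$. Put $E=\hat\Sigma-\Sigma$.

\begin{thm}\label{thm:res}
There is a deterministic $m=O(1/\rho)$ such that, with probability tending to one, $R=t(e^t-(1+m)\hat\Sigma)^{-1}$ exists and is positive. Moreover,
\[
\|R-G\|_{\op}=O_\PP(\rho^{-1/2}),\qquad\|R-G-t^{-1}GEG\|_{\op}=O_\PP(\rho^{-3/5}),
\]
and $\langle\phi_k,(R-G)\phi_l\rangle=O_\PP(t^{-1}n^{-1/2}+\rho^{-1})$ for fixed $k,l$.
\end{thm}

\begin{proof}
Fix a base point. We work on $\EE_L$, whose probability tends to one, and take all moments on this event. We have $m=m_0=O(1/\rho)$, and Lemma \ref{lem:alg}(b) applies. For $\ell\geq\ell_0$,
\[
B_\ell\Pi_\ell=\Pi_\ell^{1/2}(I-\Pi_\ell^{1/2}\tau_\ell\Pi_\ell^{1/2})^{-1}\Pi_\ell^{1/2}\geq0.
\]
Together with $R_{\ell_0}\geq0$, this gives $R\geq0$.

For a sequence of symmetric kernels $A=(A_\ell)$, let $\Gamma_\ell(A)=\sum_{i<\ell}Q_i\Pi_iA_iT_{h_{i\ell}}$ and
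\[
\mathcal L(A)=\sum_{\ell\leq L}s_\ell\big(\Gamma_\ell(A)\Pi_\ell Q_\ell+Q_\ell\Pi_\ell\Gamma_\ell(A)^*+Q_\ell\Pi_\ell A_\ell\Pi_\ell Q_\ell\big).
\]
Lemma \ref{lem:mom} with $p=2d$, and $\sum s_\ell^{1/2}\leq C$, give
\begin{equation}\label{eq:L}
\E\|\mathcal L(A)\|_{\op}\leq C\max_\ell\Big(|A_\ell|_{\ell,2d}+\sum_{i<\ell}|A_iT_{h_{i\ell}}|_{\ell,2d}\Big).
\end{equation}
By Proposition \ref{prop:ind} and \eqref{eq:meansum}, the bracket is $O(1/\rho)$ for $A=\bar\tau$. For $A=\tau$ it is $O(\rho^{-1/2})$, also with $4d$ in place of $2d$.

It follows from \eqref{eq:W} and Proposition \ref{prop:ind}(iii) that $W_\ell-Q_\ell$ and $W_\ell B_\ell-Q_\ell$ are $O(\rho^{-1/2})$ in $|\cdot|_{\ell,4d}$. Inserting this into \eqref{eq:W} again gives, in $|\cdot|_{\ell,2d}$,
\begin{align*}
W_\ell&=Q_\ell+\Gamma_\ell(\tau)+O(1/\rho),\\
W_\ell B_\ell&=Q_\ell+\Gamma_\ell(\tau)+Q_\ell\Pi_\ell\tau_\ell+O(1/\rho).
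\end{align*}
Substitute these in $R=\sum s_\ell W_\ell B_\ell\Pi_\ell W_\ell^*$, and sum the remainders as in \eqref{eq:L}. In operator norm,
\begin{equation}\label{eq:lin}
R-G=\mathcal L(\tau-\bar\tau)+O_\PP(1/\rho).
\end{equation}
This proves the first bound.

Next let $E_\ell=2^\ell Q_\ell EQ_\ell$. Then $\Gamma_\ell((E_i)_i)=t^{-1}G_\ell EQ_\ell$, and therefore $\mathcal L((E_i)_i)=t^{-1}GEG$. Lemma \ref{lem:conc} gives $|E_\ell|_{\ell,2d}\leq Cv_\ell$. Also $|N_i|_{i,2d}\leq C/\rho$, so \eqref{eq:tau} gives $|\tau_\ell-E_\ell|_{\ell,2d}\leq C2^\ell/\rho$. Thus
\[
\sum_\ell|\tau_\ell-\bar\tau_\ell-E_\ell|_{\ell,2d}\leq C\sum_\ell\min\big(2^{-\ell/4}\rho^{-1/2},2^\ell\rho^{-1}\big)\leq C\rho^{-3/5}.
\]
The second bound follows from \eqref{eq:L} and \eqref{eq:lin}.

Finally, by \eqref{eq:two}, Lemma \ref{lem:conc} applies to $\langle\phi_k,F_\ell\phi_l\rangle$ with the constant function $g=C_{kl}2^\ell$. It applies likewise to $\langle\phi_k,\tau_0\phi_l\rangle$. With Proposition \ref{prop:ind}(iv), we get $\E|\langle\phi_k,(\tau_\ell-\bar\tau_\ell)\phi_l\rangle|\leq C_{kl}2^\ell/\sqrt n$. All deterministic factors in $\mathcal L$ are bounded functions of $H$, and $\sum_\ell2^\ell\leq2/t$. So \eqref{eq:lin} gives the last claim.
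\end{proof}

\section{Additional proofs}
\subsection{Proof of Theorem \ref{thm:above}}

\paragraph{Reduction to the resolvent.} Since $R$ is positive, its eigenvalues $\hat g_j=t/(e^t-(1+m)\hat\lambda_j)$ are in decreasing order, and its leading spectral projections are the $\hat P_{\leq j}$. The eigenvalues of $G$ are $g_j=t/(e^t-\lambda_j)\to1/(1+\mu_j)$. The relevant gaps now stay bounded below, so first-order perturbation theory for isolated eigenvalues \cite{Ka} applies, with remainders $O(\|R-G\|_{\op}^2)=O_\PP(1/\rho)$.

If $P$ is the eigenprojection of $H$ for $\mu_j$, it gives
\[
|\hat g_j-g_j|\leq\|P(R-G)P\|_{\op}+O_\PP(1/\rho).
\]
Since $1/\hat g_j-1/\hat g_1=(1+m)(\hat\lambda_1-\hat\lambda_j)/t$, Theorem \ref{thm:res} implies \eqref{eq:main2}.

Suppose that $\mu_{j+1}>\mu_j$. The linear term of $\hat P_{\leq j}-P_{\leq j}$ has coefficients $\langle\phi_k,(R-G)\phi_l\rangle/(g_k-g_l)$ for $k\leq j<l$. Put $E_{kl}=\langle\phi_k,E\phi_l\rangle$, and note that $g_k-g_l=g_kg_l(\lambda_k-\lambda_l)/t$. Theorem \ref{thm:res} yields
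\begin{equation}\label{eq:proj}
\hat P_{\leq j}-P_{\leq j}=\sum_{k\leq j<l}\frac{E_{kl}}{\lambda_k-\lambda_l}(\phi_k\otimes\phi_l+\phi_l\otimes\phi_k)+O_\PP(\rho^{-3/5}).
\end{equation}
The remainder has rank at most $4j$, so this also holds in Hilbert-Schmidt norm.

\paragraph{The linear term.} For $k\leq j$,
\[
\sum_{l>j}\frac{E_{kl}^2}{(\lambda_k-\lambda_l)^2}=\frac1{n^2}\sum_{i,i'}\phi_k(X_i)\phi_k(X_{i'})h(X_i,X_{i'}),
\]
where $h=\sum_{l>j}h_l\phi_l\otimes\phi_l$ and
\[
h_l=\frac{\lambda_k\lambda_l}{(\lambda_k-\lambda_l)^2}=\sum_{q\geq1}qe^{-qt(\mu_l-\mu_k)}.
\]
The sum $\sum_{l>j}e^{-s(\mu_l-\mu_k)}\phi_l(x)^2$ is at most $C_js^{-d/2}$ for all $s>0$, because $\mu_l-\mu_k\geq c_j\mu_l$. As $s\to0$ it is uniformly equivalent to $(4\pi s)^{-d/2}$. By dominated convergence,
\[
t^{d/2}h(x,x)\to(4\pi)^{-d/2}\zeta(d/2-1)\qquad\text{uniformly in }x.
\]
So $\rho$ times the contribution of $i=i'$ converges to this constant in probability. The terms with $i\neq i'$ form a degenerate $U$-statistic with variance at most
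\[
C_jn^{-2}\sum_lh_l^2\leq C_jn^{-2}t^{-2-d/2}=o(\rho^{-2}).
\]
With \eqref{eq:proj}, this proves \eqref{eq:main1}.

\paragraph{The shift.} We have $E_{11}=0$ and $\E\|E\phi_1\|^2\leq C/\rho$. Apply \eqref{eq:proj} with $j=1$ to the identity
\[
(\hat\lambda_1-1)\langle\hat P_{\leq1}\phi_1,\phi_1\rangle=\langle\hat P_{\leq1}\phi_1,E\phi_1\rangle.
\]
This gives $(\hat\lambda_1-1)(1+o_\PP(1))=\sum_{l>1}E_{1l}^2/(1-\lambda_l)+o_\PP(1/\rho)$. The previous computation, now with $h_l=\sum_{q\geq1}e^{-qt\mu_l}$, proves \eqref{eq:main3}.\qed

\subsection{Proof of Theorem \ref{thm:below}}

Since $b<b_d$, there is a unit vector $u\in\HH$ for which the supremum in \eqref{eq:bd} is less than $1/b$. The functions
\[
\theta\mapsto\theta\lambda-\int_{|x|\leq r}(e^{\theta u^2}-1),\qquad\theta\geq0,
\]
decrease as $\lambda\downarrow1$ and $r\uparrow\infty$, and they tend to $-\infty$ at infinity. By Dini's theorem, we can fix $\lambda>1$, $r$ and $a<1/b$ such that their supremum is less than $a$.

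Choose at least $cn/\log^{d+1}n$ points of $\M$ at mutual distance at least $\sqrt t\log n$. Around each, take the ball of radius $r\sqrt t$ in the coordinates of Section \ref{sec:pairs}. Extend the sample to an infinite sequence, and keep its first $n'$ points, where $n'$ is an independent Poisson variable with mean $n-n^{2/3}$. Then $\PP(n'\leq n)\to1$. After rescaling by $t^{-1/2}$, the points $y_i$ in the different balls form independent Poisson processes of intensity $(1-o(1))\rho$ on $\{|y|\leq r\}$.

Call a ball \emph{dense} if $\sum u(y_i)^2\geq\lambda\rho$. Since $\int u^2\leq1<\lambda$, the supremum above is the Cram\'er rate of this event. By the lower bound in Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, a ball is dense with probability at least $e^{-a\rho}\geq n^{-ab}$. As $ab<1$, there are at least $j_n$ dense balls with probability tending to one, provided $c$ is small.

On each ball, the ratio of $k_t$ to the Euclidean heat kernel tends uniformly to $1$. The Euclidean kernel matrix of the points in the ball has largest eigenvalue
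\[
\sup_{\|f\|_\HH=1}\frac1\rho\sum f(y_i)^2,
\]
which is at least $\lambda$ for a dense ball. The largest eigenvalue of a non-negative matrix is monotone in the entries. So the corresponding block of $K_t$ has an eigenvalue at least $\lambda-o(1)$. Entries between different balls are $O(n^{-2})$ by \eqref{eq:exp}. Interlacing gives $\hat\lambda_{j_n}\geq\lambda-o(1)$.

On the event $\hat\lambda_{j_n}\geq1+c$, we have
\[
c\|\hat P_{\leq j_n}\phi_k\|\leq\|(\hat\Sigma-\lambda_k)\phi_k\|=\|E\phi_k\|=O_\PP(\rho^{-1/2}).
\]
The last claim follows from $\|\hat P_{\leq j}-P_{\leq j}\|_{\HS}^2=2j-2\sum_{k\leq j}\|\hat P_{\leq j}\phi_k\|^2$.\qed

\subsection{Proof of Corollary \ref{cor:gauss}}

\paragraph{Reduction to the heat kernel.} Write $\tilde k_t=k_t+te_t$ and $\tilde K_t=K_t+tA$. In normal coordinates $v$ at $x$,
\[
\|x-y\|^2=|v|^2-\tfrac1{12}|\mathrm{II}(v,v)|^2+O(|v|^5),\qquad dy=\big(1-\tfrac16\mathrm{Ric}(v,v)+O(|v|^3)\big)dv.
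\]
Together with \eqref{eq:exp} and $\|x-y\|\geq c\,\dd(x,y)$, this gives $|e_t|\leq Cw_t$. Gaussian integration, as in \cite{CL}, and the Gauss equation give, uniformly in $x$,
\[
\int e_t(x,y)\,dy\to\tfrac1{12}\big(|\operatorname{tr}\mathrm{II}|^2+2|\mathrm{II}|^2\big)-\tfrac13\big(|\operatorname{tr}\mathrm{II}|^2-|\mathrm{II}|^2\big)=\mathcal V(x).
\]

\paragraph{Above the threshold.} By \eqref{eq:count} and Schur's test, $\|A\|_{\op}\leq C$ with probability tending to one. The double sum $\langle J\phi_k,AJ\phi_l\rangle$ has diagonal part $O(1/\rho)$. Its off-diagonal part has mean tending to $\int\mathcal V\phi_k\phi_l$ and variance $O(1/n)$. Hence $J^*AJ$ is bounded and converges weakly to $\mathcal V$, in probability.

Fix a large constant $q$ and put $z=e^t/(1+m)+qt$. By Theorem \ref{thm:res}, $R'=t(z-\hat\Sigma)^{-1}$ is positive and converges in norm to the compact operator $G'=(H+1+q)^{-1}$. The identity
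\[
JR'J^*=zt(z-K_t)^{-1}-t
\]
shows that $t(z-K_t)^{-1}=JG'J^*+o_\PP(1)$. By compactness, $G'^{1/2}J^*AJG'^{1/2}\to G'^{1/2}\mathcal VG'^{1/2}$ in norm. For $q$ large, the Neumann series converges uniformly and gives
\[
0<t(z-\tilde K_t)^{-1}=J(H-\mathcal V+1+q)^{-1}J^*+o_\PP(1).
\]
Here $\|J\|_{\op}\to1$, $\|J\psi_k-S_n\psi_k\|\to0$, and the vectors $S_n\psi_k$ are asymptotically orthonormal. Truncating the compact operator and applying the Weyl and Davis-Kahan inequalities proves the claims.

\paragraph{Below the threshold.} The proof of Theorem \ref{thm:below} applies to $\tilde k_t$ and gives $\tilde\lambda_{j_n}\geq1+c$. Given $X_1$, the average $n^{-1}\sum_i\tilde k_t(X_1,X_i)\psi(X_i)$ has mean $\psi(X_1)+o(1)$ and variance $O(1/\rho)$. Therefore $c\|\tilde P_{\leq j_n}S_n\psi\|\leq\|(\tilde K_t-I)S_n\psi\|\to0$ in probability. For $K_t$, take $e_t=0$ throughout.\qed

\appendix
\section{Appendix}
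\subsection{Kernel estimates}\label{app:kernel}

In normal coordinates $v$ at $o$, the volume density is $1+O(|v|^2)$. Replace $v_1$ by the integral of this density over the first variable from $0$ to $v_1$. The new coordinates $x=v+O(|v|^3)$ have the properties required in Section \ref{sec:pairs}, uniformly in $o$ by compactness.

The smooth function $\dd_\M(x,y)^2-|x-y|^2$ is $O((|x|^2+|y|^2)|x-y|^2)$. It thus vanishes to second order on the diagonal and to fourth order at the origin. Hence its gradient is $O((|x|^2+|y|^2)|x-y|)$.

We use the heat kernel expansion \cite[Theorem 2.30]{BGV}. For every $q$ there is $i_q$ such that
\begin{equation}\label{eq:exp}
k_s=(4\pi s)^{-d/2}e^{-\dd^2/4s}\sum_{i\leq i_q}s^ia_i+O(s^q)\qquad\text{in }C^2(\M\times\M),\quad s\leq1.
\end{equation}
The $a_i$ are smooth and supported near the diagonal, and $a_0=1+O(\dd^2)$. Consequently,
\begin{align}
|\nabla_y^lk_s(x,y)|&\leq C_qs^{-(d+l)/2}(1+\dd(x,y)/\sqrt s)^{-q},&&l\leq2,\label{eq:heat1}\\
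|\nabla_y^l(k_s^\M-k_s^\T)(x,y)|&\leq Cs^{-l/2}\omega_s(x,y)w_s(x,y),&&l\leq1,\quad x,y\in\Omega.\label{eq:heat2}
\end{align}

On either space,
\begin{equation}\label{eq:ww}
w_s(x,z)w_s(z,y)\Big(1+\frac{|z|^2}{\omega_s(x,y)}\Big)\leq Cw_s(x,y)\big(\tilde w_s(x,z)+\tilde w_s(z,y)\big).
\end{equation}
Indeed, if $\dd(x,z)\leq\dd(z,y)$, then $w_s(z,y)\leq Cw_s(x,y)$ and $|z|^2\leq C|x|^2+C\dd(x,z)^2$. Note also that $\int\tilde w_s(x,z)\,dz\leq C$.

Call a symmetric kernel $q\geq0$ \emph{local} if $\int q(x,z)\,dz\leq C$, and $q\leq Cw_s$ where $\dd\geq\sqrt s$. Splitting at $\dd(x,z)=\sqrt s$ and using \eqref{eq:ww}, we get for such $q$
\begin{equation}\label{eq:local}
\int q(x,z)\big(w_s(x,y)+w_s(z,y)\big)\Big(1+\frac{|z|^2}{\omega_s(x,y)}\Big)dz\leq Cw_s(x,y).
\end{equation}
Put $\eta=\min(1,\dd/\sqrt s)$. For $\sigma\leq s$ and $l=0,1,2$, the kernels $q_l=(s/\sigma)^{l/2}\eta^lw_\sigma$ are local.

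For entries of the third kind we always argue as follows. If all intermediate variables lie in $\Omega$, we telescope the difference of the two products. If some variable $z$ lies outside $\Omega$, we bound the two products separately and use $1\leq C|z|^2$. In both cases the estimate reduces to the one for a single component, with the extra weight $1+\sum_z|z|^2/\omega_s(x,y)$.

\begin{proof}[Proof of Lemma \ref{lem:prod}]
The bound on $T_s$ is \eqref{eq:heat1} and \eqref{eq:heat2}. The product bounds follow from \eqref{eq:local} with $q_0$. For random pairs, use in addition the inequalities of Minkowski and H\"older. Part (b) follows from \eqref{eq:ww}.

For (c), write $A_\Omega$ for the restriction to $\Omega\times\Omega$, and $\equiv$ for equality up to $O(\omega_sw_s)$. By \eqref{eq:ww}, restriction is multiplicative up to $\equiv$, and multiplication by a kernel of size $O(w_s)$ preserves $\equiv$. Therefore
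\[
B^\M_\Omega-B^\T_\Omega\equiv B_\Omega^\M(I-A^\T)_\Omega B^\T_\Omega-B^\M_\Omega(I-A^\M)_\Omega B^\T_\Omega=B^\M_\Omega(A^\M-A^\T)_\Omega B^\T_\Omega\equiv0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Let $Y(z,z')$ be the sum of the absolute values of the entries of $A$ at $(z,z')$. In the chain $x,z,z',y$, bound the weight of the longest step by $Cw_s(x,y)$, as in \eqref{eq:ww}. The other two steps connect each of $z,z'$ to $x$ or $y$, and they contribute two factors $\tilde w_s$. So each entry of $T_{s/2}AT_{s/2}$ is bounded by the integral of $Y$ against a measure with mass at most $C$ and density at most $Cs^{-d}$. By H\"older's inequality, this is at most $Cs^{-d/p}\|Y\|_{L^p(dz\,dz')}$. Fubini's theorem gives the first claim.

For the second, let $Y=|A^\M|/w_s$. The Cauchy-Schwarz inequality gives
\[
\|A^\M\|_{\op}^2\leq\sup_y\iint w_s(y,z)w_s(z,z')Y(z,z')^2\,dz\,dz'\leq Cs^{-2d/p}\|Y\|^2_{L^p(dz\,dz')}.\qedhere
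\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Replacing $A$ by $\varepsilon A$, we may assume $\varepsilon=1$. Let $e=A1$, which vanishes on $\T$. For $x\in\M$, take $o=x$ as base point. Then
\[
|e(x)|\leq C\int(\sigma+|z|^2)(w^\M_\sigma+w^\T_\sigma)(o,z)\,dz\leq C\sigma.
\]
Now let $o$ be arbitrary, and put $\nabla_x(z,z')=k_h(x,z)-k_h(x,z')$. By symmetry of $A$,
\begin{align*}
(T_hAT_h)(x,y)&=(T_heT_h)(x,y)-\frac12\iint A(z,z')\nabla_x(z,z')\nabla_y(z,z')\,dz\,dz',\\
(AT_h)(x,y)&=e(x)k_h(x,y)+\int A(x,z)\nabla_y(z,x)\,dz.
\end{align*}
The terms containing $e$ have $|\cdot|_s\leq C\sigma$, and hence $\|\cdot\|_s\leq C\sigma/s$. By \eqref{eq:heat1},
\[
|\nabla_x(z,z')|\leq C\eta(z,z')\big(w_s(x,z)+w_s(x,z')\big).
\]
By \eqref{eq:heat2}, the difference of the two components obeys the same bound on $\Omega$, with the extra factor $s+|x|^2+|z|^2+|z'|^2$. For the double integral, apply \eqref{eq:local} with $q_2$ in one variable and \eqref{eq:ww} in the other. This gives the first claim. For the single integral, \eqref{eq:local} with $q_1$ gives the second.

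For the third claim, take $o=x$. Let $f=k_h(\cdot,y)$ and $f_1(z)=\langle\nabla f(x),z\rangle\one_{|z|<r_0\sqrt s}$. By \eqref{eq:heat1},
\[
|f(z)-f(x)-f_1(z)|\leq C\eta(x,z)^2\big(w_s(x,y)+w_s(z,y)\big).
\]
By \eqref{eq:local} with $q_2$, this remainder contributes at most $C(\sigma/s)w_s(x,y)$ to $Af(x)$. The constant term contributes $e(x)f(x)$. The function $A^\T(0,\cdot)$ is even, by symmetry and translation invariance, so $A^\T f_1(0)=0$. Hence
\[
|A^\M f_1(x)|\leq C\sigma\|f_1\|_\infty\leq C\sigma w_s(x,y).
\]
This proves the claim on $\M$. On $\T$ the constant and linear terms vanish.
\end{proof}

\subsection{A concentration inequality}

\begin{lemma}\label{lem:conc}
Let $\mathcal A$ be a non-empty Borel set of samples, $f:\mathcal A\cup\G\to[-n,n]$ a Borel function, and $g\geq0$ a bounded function. Suppose that for $X,X'\in\mathcal A$,
\[
|f(X)-f(X')|\leq d_g(X,X'):=\frac1n\sum_{i:\,X_i\neq X_i'}\big(g(X_i)+g(X_i')\big).
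\]
Let $\hat f(X)$ be $\inf_{X'\in\mathcal A}(f(X')+d_g(X,X'))$, truncated to $[-n,n]$, and let $\langle f\rangle=\E\hat f$. Then, for $p\geq2$,
\begin{align*}
\|(f-\langle f\rangle)\one_{\mathcal A}\|_{L^p}&\leq C\Big(\sqrt{\frac pn}\,\|g\|_2+\frac pn\|g\|_\infty\Big),\\
|\E(f\mid\G)-\langle f\rangle|&\leq C\frac{\|g\|_1}n+Cn\,\PP(\G\setminus\mathcal A).
\end{align*}
\end{lemma}

\begin{proof}
The function $\hat f$ is universally measurable, equals $f$ on $\mathcal A$, and is $1$-Lipschitz for the pseudometric $d_g$. Its Doob martingale differences therefore satisfy $|\xi_i|\leq(g(X_i)+\|g\|_1)/n$. They are bounded by $M=2\|g\|_\infty/n$, and their conditional variances sum to at most $\sigma^2=4\|g\|_2^2/n$. Freedman's inequality \cite{F} gives
\[
\PP(|\hat f-\E\hat f|\geq y)\leq2\exp\Big(-\frac{y^2}{2(\sigma^2+My)}\Big),
\]
and the first claim follows by integration.

Since $\xi_i$ has mean zero given $X^{(i)}$, Lemma \ref{lem:G} gives
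\[
|\operatorname{Cov}(\hat f,\one_\G)|=\Big|\sum_i\E\,\xi_i\big(\one_\G(X)-\one_\G(X^{(i)})\big)\Big|\leq\frac{2\|g\|_1}n.
\]
The second claim follows, because $\PP(\G)\geq1/2$ and $|f-\hat f|\leq2n\one_{\G\setminus\mathcal A}$ on $\G$.
\end{proof}

\subsection{The critical constant}

\begin{lemma}\label{lem:bd}
For $d\geq5$ we have $0<b_d<\infty$.
\end{lemma}

\begin{proof}
With the unitary Fourier transform, $\|u\|_\HH^2=\int e^{|\xi|^2}|\hat u(\xi)|^2d\xi$. For a unit vector $u$, put
\[
D=1-\|u\|_2^2=\int(e^{|\xi|^2}-1)|\hat u(\xi)|^2\,d\xi.
\]
The expression in \eqref{eq:bd} equals $\theta D-\int\Psi(\theta u^2)$. Since $\Psi(x)\geq x^2/2$ for $x\geq0$, its supremum is at most $D^2/(2\|u\|_4^4)$. So $b_d>0$.

The Cauchy-Schwarz inequality gives $\|u\|_\infty^2\leq CD$, and Sobolev's inequality gives $\|u\|^2_{2d/(d-2)}\leq CD$. As $2d/(d-2)\leq4$, interpolation yields $\|u\|_4^4\leq CD^2$. For $\theta=c/D$ with $c$ small, the expression is therefore at least $c-Cc^2\geq c/2$, uniformly in $u$. So $b_d<\infty$.
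\end{proof}

\end{document}
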